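# How Conservative Are Vertex LMI Conditions for Nonlinear Quadratic Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed cost controllers for nonlinear quadratic systems can be designed by writing the quadratic terms as a state-dependent matrix times the state, and then imposing Linear Matrix Inequalities (LMIs) at the vertices of a polytope. This matrix is not unique. We ask how much the vertex conditions lose against the Lyapunov inequality they replace, once the matrix is chosen in the best way. We consider systems without uncertainty, fix a linear gain and a quadratic Lyapunov function, and allow any number of vertices. The loss is the ratio between the radii of the two certified ellipsoids. We prove that: i) the loss equals one for systems of order $n\le3$, and can exceed one for every $n\ge4$; ii) its worst-case value is of exact order $1+\log\min\{n,1+\log\kappa\}$, where $\kappa$ is the ratio between the fastest and slowest dissipation rates; iii) for suitable plants with constrained inputs, a gap of order $\log n$ remains even if the gain and the Lyapunov function are redesigned. The upper bound is achieved by an explicit rule.

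## 1 Introduction

This paper determines how much is lost when the Lyapunov inequality of a nonlinear quadratic system (NQS) is replaced by LMIs at the vertices of a polytope.

The vertex technique was used for stability analysis in [2]. Merola, Cosentino, Colacino and Amato [1] extended it to guaranteed cost and $\mathcal L_2$ control with constrained inputs. It writes the quadratic terms as $N(x)x$, with $N$ linear, and treats the two occurrences of $x$ as independent. In [1] the map $N$ is fixed by the plant data and the gain. However, many maps describe the same dynamics, and they give different LMIs.

This freedom has been exploited before. It underlies the linear annihilators of [3], and it is optimized in the spectral norm estimates of the domain of attraction in [4–6]. The optimized spectral norm estimate is stated to be exact in [5, Theorem 4.1], whereas [6, Proposition 3.5] cautions that exactness does not follow from the optimization. The vertex conditions, on sufficiently fine polytopes, are at least as accurate as that estimate. To our knowledge, the loss they retain under the best choice of $N$ has not been quantified.

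We study this loss for an NQS without uncertainty, with a given linear gain and a given quadratic Lyapunov function, and with no limit on the number of vertices. The results are:

**i)** there is no loss up to order three, and there can be a loss from order four on;

**ii)** an explicit choice of $N$ loses at most a factor $6+12\lceil\log_2\ell\rceil$ in radius, where $\ell\le n$ counts the time scales of the dissipation;

**iii)** the logarithmic order is optimal, so the worst case grows as $\log n$ in the order and as $\log\log\kappa$ in the spread $\kappa$ of the dissipation rates;

**iv)** after adding one state and tight input bounds, any such gap survives a redesign of both the gain and the Lyapunov matrix.

The positive part of i) is derived from Hildebrand's description of nonnegative cubics on the sphere [7]. Result ii) combines a theorem of Banach [8] with the dyadic splitting familiar from triangular truncation [9]. Ordered polarizations with logarithmic bounds, for a single norm, appear in [10]. The main step toward iii) is a proof that Arveson's matrix completion theorem [11] fails by a logarithmic factor when the completion must depend linearly on a Euclidean parameter. One ingredient of that proof is a recent construction of Fang, Xu, Liu and Li [12].

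Section 2 formulates the problem and collects the lemmas. Section 3 contains the theorems, and Section 4 discusses their scope.

*Notation:* $|\cdot|$ is the Euclidean norm, $|x|_P=(x^TPx)^{1/2}$, and $\|\cdot\|$ is the spectral norm. We write $\mathrm{symm}(M)=M+M^T$, use $^*$ for the conjugate transpose, and use $\mathbb E$ for expectation. The Pauli matrices are
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \sigma_2=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\quad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

## 2 Problem statement and preliminaries

### 2.1 NQSs and their representations

Consider the system
$$\dot x=Ax+f(x)+Bu+g(x,u),\qquad f_i(x)=x^TF_ix,\quad g_i(x,u)=x^TG_iu, \tag{1}$$
with $x\in\mathbb R^n$, under the feedback $u=Kx$. A *representation* of the closed loop system is a linear map $N:\mathbb R^n\to\mathbb R^{n\times n}$ such that
$$N(x)x=f(x)+g(x,Kx).$$
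Equivalently, the $i$-th row of $N(y)$ is $y^T(F_i+Z_i+G_iK)$, where the $Z_i$ are arbitrary skew-symmetric matrices. The conditions of [1] use $Z_i=0$.

Given cost weights $Q,R>0$ and $V(x)=x^TPx$ with $P>0$, let
$$S=-\mathrm{symm}\big(P(A+BK)\big)-Q-K^TRK,\qquad p(x)=2x^TP\big(f(x)+g(x,Kx)\big).$$
Then $\dot V+x^TQx+u^TRu=p(x)-x^TSx$.

### 2.2 Problem statement

Let $\mathcal E_r=\{x:|x|_P\le r\}$. The *dissipation inequality*
$$p(x)<x^TSx\qquad\text{for all }x\in\mathcal E_r\setminus\{0\} \tag{2}$$
makes $\mathcal E_r$ invariant. It also gives exponential convergence from each $x_0\in\mathcal E_r$, with cost at most $x_0^TPx_0$ [1, Lemma 2]. It is implied by the *vertex condition*
$$\mathrm{symm}\big(PN(y)\big)<S\qquad\text{at every vertex }y\text{ of a polytope containing }\mathcal E_r. \tag{3}$$

Without uncertainty, (3) is the main LMI of [1, Theorem 1], up to Schur complements and a congruence. There $r=1$, which can always be arranged by scaling $P,Q,R$ together. Both (2) and (3) force $S>0$, and we assume this from now on.

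**Definition 1.** Let $r_D$ be the supremum of the radii for which (2) holds. Let $r_V$ be the supremum of the radii for which (3) holds with some representation and some polytope. For $p\ne0$, the *loss* is $\Lambda=r_D/r_V$. For $p=0$ both radii are infinite, by Lemma 1 below, and we set $\Lambda=1$.

**Definition 2.** The *dissipation rates* are the eigenvalues of $P^{-1}S$. Their *spread* $\kappa$ is the ratio of the largest to the smallest. The *number of time scales* $\ell$ is the least number of intervals $[a,4a]$ that cover them. In particular, $\ell\le\min\{n,1+\log_4\kappa\}$.

**Problem 1.** Find the orders $n$ for which $\Lambda$ always equals one. Find the growth of $\Lambda^*(n,\kappa)$, the supremum of $\Lambda$ over all data of order $n$ and spread at most $\kappa$.

**Remark 1.** The question has a finite answer only because the representation is optimized. Take $\dot x_1=-x_1-x_1x_2$, $\dot x_2=-x_2+x_1^2$, $K=0$ and $P=Q=I$. Then $S=I$ and $p=0$, so (2) holds globally. With symmetric $F_i$, the first diagonal entry of $\mathrm{symm}(N(y))$ is $-y_2$, and (3) fails for $r\ge1$. With $N(y)=y_1\sigma_1\sigma_3$, it holds for every $r$.

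**Remark 2.** The $\mathcal L_2$ conditions of [1], without uncertainty, have the same form. After maximization over the disturbance, $Q+K^TRK$ is replaced in $S$ by $C_z^TC_z+PB_wB_w^TP$, where $C_z$ and $B_w$ are the output and disturbance matrices.

### 2.3 Some ancillary results

A *pencil* of the cubic form $p$ is a linear map $M$ from $\mathbb R^n$ to the symmetric $n\times n$ matrices such that $x^TM(x)x=p(x)$. Define
$$\beta=\max_{x\neq0}\frac{|p(x)|}{|x|_P|x|_S^2},\qquad \|M\|_{P,S}=\max_{x,y\ne0}\frac{|x^TM(y)x|}{|y|_P|x|_S^2},\qquad \mu=\min_M\|M\|_{P,S},$$
where the minimum is over the pencils of $p$. The first identity below is known; see [6, Proposition 2.7].

**Lemma 1.** *We have $r_D=1/\beta$ and $r_V=1/\mu$. Moreover, every pencil of $p$ equals $\mathrm{symm}(PN(\cdot))$ for some representation $N$.*

*Proof.* The formula for $r_D$ follows because $p$ is odd and homogeneous.

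Let $M$ be a pencil and $N_0$ a representation. Put
$$k(a,b,c)=b^T\big[M(a)-\mathrm{symm}(PN_0(a))\big]c.$$
This form is symmetric in $b,c$ and vanishes for $a=b=c$. Hence $k(a,b,c)+k(b,a,c)+k(c,a,b)=0$. Define $\Delta$ by
$$c^TP\Delta(a)b=\tfrac13\big[k(a,b,c)-k(b,a,c)\big]. \tag{4}$$
Then $\Delta(x)x=0$ and $c^T\mathrm{symm}(P\Delta(a))b=k(a,b,c)$. Thus $N=N_0+\Delta$ is the required representation.

If (3) holds, the pencil $M=\mathrm{symm}(PN)$ satisfies $\pm M(y)<S$ on $\mathcal E_r$ by convexity, so $r\mu<1$. Conversely, suppose $r\mu<1$. Choose $\rho>1$ with $\rho r\mu<1$, and a polytope between $\mathcal E_r$ and $\mathcal E_{\rho r}$. An optimal pencil then gives (3). ∎

Thus $\Lambda=\mu/\beta\ge1$ for $p\ne0$. It depends only on the triple $(P,S,p)$ and is invariant under linear changes of coordinates. Every triple with $P,S>0$ comes from an NQS: take $K=0$, $A=-\frac12P^{-1}(S+Q)$ and $f=\frac16P^{-1}\nabla p$.

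A triple can also be *padded*. Replace $P,S$ by $P\oplus1$, $S\oplus\lambda$, where $\lambda$ is one of the dissipation rates, and let $p$ ignore the new variable. Since pencils can be extended by zero or restricted, this changes none of $\beta,\mu,\kappa$.

The next three lemmas are known results.

**Lemma 2** (Banach [8]). *If a symmetric trilinear form on a real Euclidean space satisfies $|T(x,x,x)|\le|x|^3$ for all $x$, then $|T(a,b,c)|\le|a||b||c|$ for all $a,b,c$.*

For a unit vector $\psi\in\mathbb C^2$, let $\xi(\psi)=(\psi^*\sigma_a\psi)_{a=1}^3$. This map is onto the unit sphere of $\mathbb R^3$, and
$$\psi\psi^*=\tfrac12\Big(I+\sum_a\xi_a(\psi)\sigma_a\Big). \tag{5}$$
The following is [7, Lemma 2.2 and Corollary 3.4], written in homogeneous coordinates.

**Lemma 3** (Hildebrand). *Let $q$ be a real polynomial of degree at most three that is nonnegative on the unit sphere of $\mathbb R^3$. Then $q(\xi(\psi))=\sum_j|\pi_j(\psi)|^2$ for all unit $\psi$. The sum is finite, and each $\pi_j$ is either a cubic form in $\psi$, or a form quadratic in $\psi$ and linear in $\bar\psi$.*

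**Lemma 4** (Fang, Xu, Liu and Li [12]). *Let $m\ge2$ be a power of two and $d=2^m$. There are linear maps $\Gamma_1,\dots,\Gamma_m$ from $\mathbb R^m$ to the real symmetric $d\times d$ matrices, and linear functionals $\varphi_1,\dots,\varphi_m$ on the space of linear maps $\Psi:\mathbb R^m\to\mathbb R^{d\times d}$, such that*
$$\|\Gamma_l(\zeta)\|=|\zeta|,\qquad \varphi_l(\Gamma_l)=1,\qquad \sum_l|\varphi_l(\Psi)|\le\max_{|\zeta|=1}\|\Psi(\zeta)\|. \tag{6}$$

*Proof.* We recall their argument. Let
$$\gamma_j=\sigma_3^{\otimes(j-1)}\otimes\sigma_1\otimes I_2^{\otimes(m-j)},\qquad \gamma_j'=I_2^{\otimes(j-1)}\otimes\sigma_1\otimes\sigma_3^{\otimes(m-j)}.$$
Each family consists of anticommuting symmetric involutions, and the two families commute with each other. Take a Hadamard matrix $(h_{jl})$ of order $m$ and put $\Gamma_l(\zeta)=\gamma_l'\sum_jh_{jl}\zeta_j\gamma_j$. Then $\Gamma_l(\zeta)^2=|\zeta|^2I$.

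Let $\zeta$ be uniform on $\{\pm m^{-1/2}\}^m$, let $\tau$ be the normalized trace, and set $\varphi_l(\Psi)=\mathbb E\,\tau(\Gamma_l(\zeta)\Psi(\zeta))$. For these $\zeta$, the sums $\sum_jh_{jl}\zeta_j\gamma_j$ anticommute for distinct $l$. So the $\Gamma_l(\zeta)$ commute, and $\varrho=\prod_l(I+s_l\Gamma_l(\zeta))\ge0$ for any signs $s_l$.

A product of $k$ distinct such sums equals its antisymmetrization. It therefore contains only square-free monomials of degree $k$ in $\zeta$. It follows that $\mathbb E\,\tau(\varrho)=1$ and $\sum_ls_l\varphi_l(\Psi)=\mathbb E\,\tau(\varrho\Psi(\zeta))$, which gives (6). ∎

We extend the $\varphi_l$ complex-linearly to maps with values in $\mathbb C^{d\times d}$. The last inequality in (6) then holds with a factor $2$.

We now connect the loss with a completion problem. Let $C(z)$ be a real $L\times L$ block matrix that depends linearly on a Euclidean vector $z$. Its blocks are square and indexed by $0,\dots,L-1$, and $C_{ki}=0$ for $k\le i$. Its $j$-th *corner* is the submatrix with rows $k\ge j$ and columns $i<j$. A *linear completion* is a real block matrix $\tilde C(z)$, linear in $z$, that agrees with $C(z)$ for $k>i$.

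**Lemma 5.** *Suppose all corners of $C(z)$ have norm at most $c|z|$. On the states $(z,x)$, with $x=(x_0,\dots,x_{L-1})$, let*
$$S=I,\qquad P=I\oplus D^2,\qquad D=\mathrm{diag}(2^kI)_{k=0}^{L-1},\qquad p(z,x)=(Dx)^TC(z)x.$$
*Then $\beta\le4c$, and there is a linear completion with $\|\tilde C(z)\|\le6\mu|z|$.*

*Proof.* Let $|z|^2+|x|^2=1$ and $\lambda=|(z,x)|_P\ge1$. Choose $j$ with $2^{j-1}\le\lambda<2^j$. The blocks with $k>i$ split into the $j$-th corner, the rows $k<j$, and the columns $i\ge j$. Each block row and each block column of $C$ has its nonzero part inside a corner. Hence
$$|p|\le c\lambda+c\sum_{k<j}2^k|x_k|+c\lambda\sum_{i\ge j}|x_i|.$$
By Cauchy–Schwarz, the first sum is at most $2^j/\sqrt3\le2\lambda/\sqrt3$. The second is at most $2^{1-j}\lambda/\sqrt3\le2/\sqrt3$. Thus $\beta\le(1+4/\sqrt3)c\le4c$.

Let $M$ be an optimal pencil and $T(a,b,e)=b^TM(a)e$, so that $|T(a,b,e)|\le\mu|a|_P|b||e|$. Regard $z$ and the blocks of $x$ as vectors of the state space. Take $a$ in block $k$ and $b$ in block $i<k$. Comparing the terms of $p(a+b+z)$ that are linear in each of $a,b,z$ gives
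$$2^ka^TC_{ki}(z)b=2\big[T(a,b,z)+T(b,a,z)+T(z,a,b)\big].$$

Define the block matrix $W(z)$ by $w^TW(z)y=2T(D^{-1}w,y,z)$. Then $\|W(z)\|\le2\mu|z|$ and, for $k>i$,
$$\|C_{ki}(z)-W_{ki}(z)\|\le2\mu(2^{i-k}+2^{-k})|z|\le4\mu\,2^{i-k}|z|.$$
Summing over the block subdiagonals, the strictly lower part of $C-W$ has norm at most $4\mu|z|$. Adding it to $W$ gives the completion. ∎

For each fixed $z$, Arveson's theorem [11] gives a completion whose norm is the largest norm of a corner. The next lemma shows that linear dependence on $z$ can cost a factor of order $\log L$, with all dimensions polynomial in $L$.

**Lemma 6.** *Let $m\ge2$ be a power of two and $L=8^m$. There is a strictly lower triangular $C(z)$, with blocks of size $4^m$ and $z\in\mathbb R^{m4^m}$, such that:*

*a) every corner has norm at most $6|z|$;*

*b) if a linear completion satisfies $\|\tilde C(z)\|\le c'|z|$ for all $z$, then $c'\ge m/6$.*

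*Proof.* We proceed in four steps.

**i) Construction.** Let $d=2^m$. The parameter is $z=(z_1,\dots,z_m)$, with $z_j\in\mathbb R^{d\times d}$, and $|z|^2$ is the sum of the squares of all entries. With $\Gamma_l$ from Lemma 4, put
$$\Omega_l(z)=\sum_jz_j\otimes\Gamma_l(e_j),$$
acting on $(\mathbb R^2)^{\otimes m}\otimes\mathbb R^d$. View this as a $d\times d$ array of matrices. Its $(a,b)$ entry has norm $(\sum_j(z_j)_{ab}^2)^{1/2}$. The squared norm of an array is at most the sum of the squared norms of its entries. So, if the columns of the array are split into groups, giving submatrices $\Omega_{l,e}$, then
$$\sum_e\|\Omega_{l,e}(z)\|^2\le|z|^2. \tag{7}$$

Let $U_0,U_1,U_2,U_3$ be the real orthogonal matrices $I_2,\sigma_1,\sigma_1\sigma_3,\sigma_3$. They satisfy the standard Pauli averaging identity
$$\tfrac14\sum_{a=0}^3U_aXU_a^T=\tfrac12\,\mathrm{trace}(X)\,I_2. \tag{8}$$
Let $\chi_0,\dots,\chi_3$ be an orthonormal basis of $\mathbb R^4$ with entries $\pm\frac12$. For $\omega\in\{0,1,2,3\}^m$, put
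$$\chi_\omega=\chi_{\omega_1}\otimes\dots\otimes\chi_{\omega_m},\qquad U_{\omega,l}=U_{\omega_1}\otimes\dots\otimes U_{\omega_l}\otimes I_2^{\otimes(m-l)}\otimes I_d.$$

Write each block index in base eight as
$$k=\sum_{l=1}^m8^{l-1}\big(4b_l(k)+q_l(k)\big),\qquad b_l\in\{0,1\},\quad q_l\in\{0,1,2,3\}.$$
The bits $b_l$ and the digits $q_l$ identify $\mathbb R^L$ with $(\mathbb R^2)^{\otimes m}\otimes(\mathbb R^4)^{\otimes m}$. Let $E_l$ act as $\begin{pmatrix}0&0\\1&0\end{pmatrix}$ on bit $l$ and as the identity on the other bits. Define
$$C=\sum_{l=1}^mC_l,\qquad C_l(z)=\sum_\omega E_l\otimes\chi_\omega\chi_\omega^T\otimes U_{\omega,l}\Omega_l(z)U_{\omega,l}^T.$$

Since $U_{\omega,l}$ does not depend on $\omega_r$ for $r>l$, the matrix $C_l$ acts as the identity on those digits $q_r$. Its block $(k,i)$ can therefore be nonzero only if $k$ and $i$ agree in all octal positions above $l$, and $b_l(k)=1$, $b_l(i)=0$. In particular, $C$ is strictly lower triangular.

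**ii) Decay on short intervals.** Call $\{a8^r,\dots,(a+1)8^r-1\}$ an *octal interval* of length $8^r$. We claim that, if $y$ is supported on such an interval and $r\le l$, then
$$|C_l(z)y|\le2^{-(l-r)/2}|z||y|,\qquad |C_l(z)^Ty|\le2^{-(l-r)/2}|z||y|. \tag{9}$$

Let $y_\omega$ be the component of $y$ along $\chi_\omega$ in the factor $(\mathbb R^4)^{\otimes m}$, so that $\sum_\omega|y_\omega|^2=|y|^2$. The digits $q_{r+1},\dots,q_m$ are constant on the support of $y$. Hence $y_\omega$ depends on $\omega_{r+1},\dots,\omega_m$ only through a sign. Since $\|E_l\|=1$,
$$|C_l(z)y|^2\le\sum_\omega y_\omega^T\big(I\otimes U_{\omega,l}\Omega_l^T\Omega_lU_{\omega,l}^T\big)y_\omega,$$
and the middle matrix may be replaced by its average over $\omega_{r+1},\dots,\omega_l$.

Group the columns of $\Omega_l$ by their index $e\in\{0,1\}^{l-r}$ in the tensor factors $r+1,\dots,l$. Apply (8) in each of these factors. The average is then orthogonally similar to
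$$2^{-(l-r)}\,I\otimes\sum_e\Omega_{l,e}^T\Omega_{l,e}.$$
By (7), its norm is at most $2^{-(l-r)}|z|^2$. This proves the first bound in (9). The second follows because $C_l(z)^T$ has the same form, with $E_l^T$ and $z_j^T$ in place of $E_l$ and $z_j$.

**iii) Proof of a).** Let $w$ be supported on the indices $k\ge j$, and $y$ on the indices $i<j$. Let $J_r$ be the octal interval of length $8^r$ that contains $j$, and let $J_{-1}=\emptyset$. Denote by $w^{(r)},y^{(r)}$ the restrictions to $J_r\setminus J_{r-1}$.

Every interval containing indices $i<j\le k$ contains $j$. So, for $k\in J_r\setminus J_{r-1}$ and $i\in J_s\setminus J_{s-1}$, the smallest octal interval containing both is $J_{\max(r,s)}$. By step i), only $C_{\max(r,s)}$ contributes to that block. Using (9),
$$|w^TC(z)y|\le|z|\sum_{r,s}2^{-|r-s|/2}|w^{(r)}||y^{(s)}|\le(3+2\sqrt2)|z||w||y|.$$
The last constant is $\sum_{h\in\mathbb Z}2^{-|h|/2}$, which is less than $6$.

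**iv) Proof of b).** Extend $\tilde C$ complex-linearly. Then $\|\tilde C(z)\|\le\sqrt2\,c'|z|$ for complex $z$. Independently for each $r=1,\dots,m$, draw:

- $\theta_r$ uniformly on the unit circle and, independently, $\omega_r$ uniformly in $\{0,1,2,3\}$;
- given $\omega_r$, two independent uniform members $v_r,v_r'$ of a fixed orthonormal eigenbasis of $U_{\omega_r}$ in $\mathbb C^2$, with eigenvalues $\epsilon_r,\epsilon_r'$.

Put
$$v=\bigotimes_rv_r,\qquad v'=\bigotimes_rv_r',\qquad \phi=\Big(\bigotimes_r\tfrac1{\sqrt2}(1,\theta_r)^T\Big)\otimes\chi_\omega,\qquad s_l=\theta_l\prod_{r\le l}\epsilon_r\overline{\epsilon_r'}.$$
For $\zeta\in\mathbb R^m$, define
$$\Psi(\zeta)=(\phi\otimes v'\otimes I_d)^*\;\tilde C(\zeta_1v'v^*,\dots,\zeta_mv'v^*)\;(\phi\otimes v\otimes I_d).$$
Then $|s_l|=1$ and $\|\Psi(\zeta)\|\le\sqrt2\,c'|\zeta|$. We claim that
$$\mathbb E[s_l\Psi]=\tfrac12\Gamma_l,\qquad l=1,\dots,m. \tag{10}$$

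At the chosen argument, $\Omega_h=v'v^*\otimes\Gamma_h(\zeta)$. Hence $C_h$ contributes $\frac12\bar s_h\Gamma_h$ to $\Psi$. Since $\mathbb E[s_l\bar s_h]=\delta_{lh}$, the part $C$ of $\tilde C$ gives exactly the right side of (10).

It remains to show that the blocks with $k\le i$ contribute nothing. Block $(k,i)$ contributes to $s_l\Psi(\zeta)$ the term
$$2^{-m}s_l\prod_r\Big[\theta_r^{\,b_r(i)-b_r(k)}\,\chi_{\omega_r}(q_r(k))\,\chi_{\omega_r}(q_r(i))\Big]\;\Theta.$$
Here $\Theta$ is a fixed matrix-valued function, linear in each of the matrices $v_rv_r^*$ and $v_r'v_r'^*$.

The mean over the phases vanishes unless $b_l(k)=1$, $b_l(i)=0$ and all other bits agree. Now let $r>l$. The number $s_l$ does not involve $v_r$ or $v_r'$. Averaging over these vectors replaces $v_rv_r^*$ and $v_r'v_r'^*$ by $I_2/2$, whatever the value of $\omega_r$. The only remaining dependence on $\omega_r$ is through $\chi_{\omega_r}(q_r(k))\chi_{\omega_r}(q_r(i))$, whose mean is zero unless $q_r(k)=q_r(i)$.

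Thus a block with nonzero mean has indices that agree above position $l$, with $b_l(k)>b_l(i)$. It follows that $k>i$, which proves (10). Finally, Lemma 4 gives
$$\frac m2=\mathbb E\sum_ls_l\varphi_l(\Psi)\le\mathbb E\sum_l|\varphi_l(\Psi)|\le2\sqrt2\,c'.$$
Therefore $c'\ge m/(4\sqrt2)\ge m/6$. ∎

## 3 Main Results

The first three theorems solve Problem 1, in which $K$ and $P$ are fixed. The fourth allows them to vary.

### 3.1 Systems of low order

**Theorem 1.** *If $n\le3$, then $\Lambda=1$ for every triple $(P,S,p)$ with $P,S>0$. If $n\ge4$, then $\sup_\kappa\Lambda^*(n,\kappa)\ge2/\sqrt3$.*

*Proof.* By padding, it suffices to treat $n=3$ and $n=4$.

**i) Order three.** Normalize so that $P=I$ and $\beta=1$. Then $q(x)=x^TSx-p(x)$ is nonnegative on the unit sphere, and Lemma 3 applies. A binary cubic form is a product of three linear forms, and conjugating one factor does not change its modulus. We may therefore take every $\pi_j$ quadratic in $\psi$ and linear in $\bar\psi$.

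Identity (5) gives $\psi=\sum_a\xi_a(\psi)\sigma_a\psi$, and hence
$$\psi_i\bar\psi_h\psi_k=\tfrac12\sum_a\xi_a(\psi)\big[(\sigma_a)_{ih}\psi_k+\delta_{ih}(\sigma_a\psi)_k\big].$$
So $\pi_j(\psi)=\xi(\psi)^TH_j\psi$ on unit vectors, for some $H_j\in\mathbb C^{3\times2}$. Define
$$\Phi(y)=\mathrm{Re}\sum_jH_j\,\tfrac12\Big(I+\sum_ay_a\sigma_a\Big)H_j^*=:S'-M(y),$$
with $S'$ constant and $M$ linear. This matrix is real symmetric, and it is positive semidefinite for $|y|\le1$.

By (5), $x^T\Phi(x)x=q(x)$ on the unit sphere. Comparing even and odd parts gives $S'=S$ and $x^TM(x)x=p(x)$. Thus $M$ is a pencil with $\pm M(y)\le S$ for $|y|\le1$, and $\mu\le1$.

**ii) Order four.** For $0<\varepsilon\le1$, take
$$P=\mathrm{diag}(1,1,\varepsilon,1),\qquad S=\mathrm{diag}(1,1,1,\varepsilon),\qquad p=x_4(x_1^2-x_2^2)+4x_1x_2x_3.$$
With $a=x_1^2+x_2^2$, Cauchy–Schwarz gives
$$p^2\le a^2(x_4^2+4x_3^2)\le(a+x_4^2)(a+x_3^2)^2.$$
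Hence $\beta\le1$. It suffices to prove that $\mu_0=\liminf_{\varepsilon\to0}\mu\ge2/\sqrt3$, and we may assume $\mu_0$ finite. A subsequence of optimal pencils then converges to a pencil $M$ of $p$ with
$$|x^TM(y)x|\le\mu_0\,(y_1^2+y_2^2+y_4^2)^{1/2}(x_1^2+x_2^2+x_3^2).$$

This bound shows that $x^TM(y)x$ involves neither $y_3$ nor $x_4$. Comparing coefficients with $p$, the coefficient of $y_4x_1^2$ is $1$, and those of $y_4x_1x_3$, $y_4x_3^2$ and $y_2x_3^2$ vanish. The coefficients of $y_1x_2x_3$ and $y_2x_1x_3$ sum to $4$. By the symmetry $x\mapsto(x_2,x_1,x_3,-x_4)$, we may assume that the latter, $\alpha$, is at least $2$.

For $y_1=x_2=0$ we obtain
$$x^TM(y)x=y_4x_1^2+y_2(\alpha x_1x_3+\alpha'x_1^2)$$
for some real $\alpha'$. Choose $x_1^2=2/3$ and $x_3^2=1/3$, with $\alpha'x_1x_3\ge0$, and maximize over $y_2^2+y_4^2=1$. This gives $\mu_0^2\ge\frac49+\frac89=\frac43$. ∎

**Remark 3.** The estimates of [4–6] majorize $\|M\|_{P,S}$ by the spectral norm of the stacked, normalized coefficient matrices of $M$. They never certify a radius above $r_V$. Theorem 1 therefore shows that they are not exact in general, and the lower bound of Theorem 3 applies to them as well.

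### 3.2 Design of a representation with logarithmic loss

The rule is to diagonalize $P$ and $S$ together, and group the coordinates by time scale. In each monomial of $p$, a factor from the slowest group is then assigned to the vertex variable $y$.

**Theorem 2.** *For every triple $(P,S,p)$ with $P,S>0$, spread $\kappa$ and $\ell$ time scales,*
$$\Lambda\le\min\big\{\sqrt\kappa,\;6+12\lceil\log_2\ell\rceil\big\}.$$

*Proof.* Normalize so that $\beta=1$, $S=I$ and $P=\hat D^2$, with $\hat D$ positive and diagonal. Let $T$ be the symmetric trilinear form with $T(x,x,x)=p(x)$. By Lemma 2,
$$|T(y,x,x)|\le\|\hat D\||y||x|^2\le\sqrt\kappa\,|\hat Dy||x|^2,$$
which is the first bound.

For the second bound, split the coordinates into $\ell$ groups, within each of which the entries of $\hat D$ differ by at most a factor two. Let $d_k$ be the least entry in group $k$, and order the groups so that $d_0\le d_1\le\cdots$. Then $D=\mathrm{diag}(d_kI)$ satisfies $D\le\hat D\le2D$. Add empty groups to reach $2^m$ groups, where $m=\lceil\log_2\ell\rceil$. Write $x_k$, $x_J$ and $x_{<k}$ for the projections of $x$ on group $k$, on a set $J$ of groups, and on the groups before $k$.

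For a nonempty group $j$, consider the Euclidean norm
$$|x|_{(j)}^2=\sum_k\max\{1,d_k/d_j\}^2|x_k|^2.$$
We have $|p(x)|\le2|Dx||x|^2\le2d_j|x|_{(j)}^3$. Lemma 2, applied in this norm, yields
$$|T(a,b,c)|\le2|Da||b||c| \tag{11}$$
whenever $a$ is supported on groups $k\ge j$, and $b,c$ on groups $k\le j$.

Define $M$ by
$$x^TM(y)x=3\sum_kT(y_k,x_{<k},x_{<k})+\sum_kT(y_k,x_k,3x_{<k}+x_k). \tag{12}$$
For $y=x$, the terms of index $k$ add up to $p(x_{<k}+x_k)-p(x_{<k})$. So $M$ is a pencil of $p$. By (11) and Cauchy–Schwarz, the second sum in (12) has modulus at most $6|Dy||x|^2$.

For the first sum, let $J$ range over the dyadic subintervals of $\{0,\dots,2^m-1\}$ of length at least two. Denote their left and right halves by $J_-$ and $J_+$. For each $k$, the halves $J_-$ with $k\in J_+$ partition $\{0,\dots,k-1\}$. Telescoping along this partition gives
$$\sum_kT(y_k,x_{<k},x_{<k})=\sum_JT\big(y_{J_+},\,x_{J_-},\,x_{J_-}+2x_{<\min J}\big).$$
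By (11), the term of index $J$ has modulus at most $4|Dy_{J_+}||x_{J_-}||x|$. Intervals of equal length are disjoint, so each of the $m$ lengths contributes at most $4|Dy||x|^2$. Since $|Dy|\le|y|_P$, we conclude that $\|M\|_{P,S}\le6+12m$. ∎

Formulas (12) and (4) give the representation without any optimization. If the best representation is wanted, it can be computed by a convex program. Fix $K$, $P$ and a polytope with vertices $y_{(j)}$ that lies between $\mathcal E_1$ and $\mathcal E_\rho$.

**Problem 2.**
$$\min_{\gamma,\;Z_i=-Z_i^T}\gamma\qquad\text{s.t.}\qquad\mathrm{symm}\big(PN(y_{(j)})\big)\le\gamma S\quad\text{for all }j.$$

By Lemma 1, the optimal value $\gamma^\star$ lies between $\mu$ and $\rho\mu$. Every radius below $1/\gamma^\star$ satisfies (3), and $1/\gamma^\star\ge r_D/(\rho\Lambda)$. This separates the error $\rho$ of the polytope from the loss $\Lambda$, which no refinement of the polytope removes.

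### 3.3 Optimality of the logarithmic order

**Theorem 3.** *For all $n\ge1$ and $\kappa\ge1$, with $\ell^*=\min\{n,1+\log_4\kappa\}$,*
$$\max\big\{1,\;2^{-14}\log_2\ell^*\big\}\;\le\;\Lambda^*(n,\kappa)\;\le\;6+12\lceil\log_2\ell^*\rceil.$$

*Proof.* The upper bound follows from Theorem 2. Since $\Lambda\ge1$, the lower bound needs proof only for $\ell^*\ge64^2$.

Let $m\ge2$ be the largest power of two with $64^m\le\ell^*$. Then $m>\frac1{12}\log_2\ell^*$. Apply Lemma 5 to the matrix of Lemma 6. The resulting triple has order $32^m+m4^m\le64^m\le n$ and spread $4^{8^m-1}\le\kappa$. It satisfies $\beta\le24$ and $6\mu\ge m/6$. After padding to order $n$,
$$\Lambda^*(n,\kappa)\ge\frac m{864}\ge2^{-14}\log_2\ell^*.\qquad∎$$

### 3.4 Redesign of the gain and the Lyapunov matrix

The procedure of [1] searches over $K$ and $P$, so one might hope to avoid the bad triples. We now embed any triple in a plant for which this is impossible. The idea is to add a large quadratic term that conserves the intended Lyapunov function and no other quadratic form, apart from its multiples.

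Take a triple of order $n$ with $p\neq0$, in coordinates where $P=I$, and let $\beta,\mu$ be its constants. Fix any input matrix $B$ with $n+1$ rows. For a parameter $\nu\ge1$, consider the NQS with state $X=(x,\eta)\in\mathbb R^{n+1}$,
$$\dot X=\begin{pmatrix}-\frac12(S+\nu^{-1}I)x+\frac16\nabla p(x)-\nu\eta x\\ -\nu^{-1}\eta+\nu|x|^2\end{pmatrix}+Bu,\qquad |u_i|\le\nu^{-1}, \tag{13}$$
with cost weights $Q=\nu^{-1}I$ and $R=I$.

**Theorem 4.** *The plants (13) have the following properties.*

*i) For every $\nu$, the zero gain and $V=|X|^2$ satisfy the input constraints, and satisfy (2) on every ball of radius less than $1/\beta$.*

*ii) Let $r>1/\mu$. For all sufficiently large $\nu$, no gain, Lyapunov matrix and representation satisfy both (3) and the input constraints on an ellipsoid containing the ball $|X|\le r$.*

*Proof.* With $u=0$ we have $\dot V+X^TQX=p(x)-x^TSx-\eta^2/\nu$, which gives i).

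Suppose ii) fails along a sequence $\nu\to\infty$, with data $K_\nu,P_\nu,N_\nu$. The input constraints on the ball give $K_\nu\to0$. Let $A_\nu$ be the linear part of (13). Dropping the cost terms from (3) gives
$$M_\nu(y):=\mathrm{symm}(P_\nu N_\nu(y))<S_\nu:=-\mathrm{symm}\big(P_\nu(A_\nu+BK_\nu)\big),\qquad|y|\le r.$$
This inequality is homogeneous in $P_\nu$, so we may assume $\mathrm{trace}\,P_\nu=n+1$. Then $S_\nu$ is bounded. Using $\pm y$, so is $M_\nu$.

Write the quadratic part of (13) as $f^{(0)}+\nu f^{(1)}$, where $f^{(0)}=(\frac16\nabla p,0)$ and $f^{(1)}=(-\eta x,|x|^2)$. Since $X^Tf^{(1)}(X)=0$,
$$X^TM_\nu(X)X=2X^TP_\nu f^{(0)}(X)+2X^TW_\nu f^{(1)}(X),\qquad W_\nu=\nu(P_\nu-I).$$
For a symmetric matrix $W=\begin{pmatrix}W_0&b\\b^T&w\end{pmatrix}$,
$$X^TWf^{(1)}(X)=\eta\,x^T(wI-W_0)x+(|x|^2-\eta^2)\,b^Tx. \tag{14}$$
This cubic form vanishes identically only if $W$ is a multiple of $I$. The linear map (14) is therefore injective on traceless symmetric matrices. Since $W_\nu$ is traceless and its image is bounded, $W_\nu$ is bounded. Hence $P_\nu\to I$ and $S_\nu\to S\oplus0$.

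Passing to a subsequence, we obtain limits $M$ and $W$ with
$$|X^TM(y)X|\le r^{-1}|y|\,x^TSx,\qquad X^TM(X)X=p(x)+2X^TWf^{(1)}(X).$$
The inequality forces the last row and column of $M(y)$ to vanish. So $X^TM(X)X$ has degree at most one in $\eta$, and (14) gives $b=0$. Restricting $X$ and $y$ to the first $n$ coordinates now yields a pencil of $p$ of norm at most $1/r<\mu$. This is a contradiction. ∎

Combining Theorems 3 and 4 gives plants of order $n$ with the following property. A linear controller and a quadratic Lyapunov function guarantee the cost on some ball, while no design based on (3) covers a concentric ball that is smaller by a factor of order $\log n$. This conclusion concerns the order only, since the spread of the plants (13) grows with $\nu$.

## 4 Conclusions

For an NQS without uncertainty, a fixed linear gain and a fixed quadratic Lyapunov function, the vertex conditions can be arbitrarily conservative if the representation is taken as given. Under the best representation and arbitrarily fine polytopes, they are lossless for all data exactly when $n\le3$. In general, the worst-case loss is of order $1+\log\min\{n,1+\log\kappa\}$, and an explicit rule achieves this order.

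The constants in Theorem 3 are far apart, and its lower bound is informative only asymptotically. The results do not bound the number of vertices, and they do not cover the further conservatism of the multipliers used in [1] for norm-bounded uncertainty.
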